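\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\rnr}{r\textsc{nr}}
\newcommand{\rqn}{rq\textsc{n}}
\newcommand{\E}{\mathbb{E}^\star}
\newcommand{\var}{\mathrm{var}^\star}
\newcommand{\hth}{\hat\theta_n}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{\bf Inference by Stochastic Optimization:\\ A Short Proof Without Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterates of a Newton-type optimizer run on resampled data can serve as bootstrap draws. \citet{F22} establishes this by coupling the iterates with an autoregressive process. This paper gives a shorter proof that works with a single step of the algorithm. Summing the linearized step gives the estimation theorem. The same step has a Gaussian fixed point, which gives the inference theorem. The argument covers the resampled Newton-Raphson and quasi-Newton algorithms, admits a wider range of learning rates, and avoids a contraction inequality in the original proof that can fail in dimension two.
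\end{abstract}

\section{Introduction}

Bootstrapping an M-estimator means solving a new minimization problem for every replication, and in structural models even one minimization can be expensive. \citet{FN20} and \citet{F22} avoid this cost by drawing a new batch of $m$ observations at every iteration of one optimizer, with the learning rate held fixed. Two theorems in \citet{F22} justify the method. The first says that the average of $B$ iterates is within order $1/\min(m,B)$ of the full sample estimator. The second, which is the main result, says that rescaled iterates give valid confidence intervals and standard errors.\footnote{All references to \citet{F22} are to the arXiv version of May 2022. The later journal version was not consulted.}

The original proof constructs a linear autoregression from the same batches and shows that it stays close to the iterates at all dates. It then derives the average, limit law and variance of the autoregression from its moving average representation, and transfers each of them back to the algorithm.

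This paper proves both theorems without that second process. The main observation is that the recursion never has to be solved. After rescaling, one iteration reads
\[ u_{b+1}=a\,u_b+\sqrt{1-a^2}\;\xi_{b+1}+\text{small},\qquad 0\le a<1, \]
where $\xi_{b+1}$ is independent of $u_b$ and nearly $\N(0,V)$. The law $\N(0,V)$ is a fixed point of this step. Hence the limiting error $D(t)$ in the characteristic function of $u_b$ satisfies $D(t)\le D(at)$. A moment bound makes $D$ small near the origin, so it is zero everywhere. The same moment bound gives convergence of the variance, and the result on averages is a telescoping sum.

\paragraph{Outline of the paper.} Section \ref{sec:setting} recalls the algorithms. Section \ref{sec:intuition} explains the argument and relates it to earlier work. Section \ref{sec:results} states the results. Appendix \ref{apx:prelim} lists the textbook facts that are used and Appendix \ref{apx:proofs} contains the proofs. Appendix \ref{apx:extra} shows that the moment condition for standard errors can be weakened.

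\section{Setting and Overview of the Algorithms}\label{sec:setting}

Let $\hth$ minimize a twice differentiable sample objective $Q_n$ over $\Theta\subseteq\mathbb{R}^{d_\theta}$. Its gradient and Hessian are $G_n$ and $H_n$, and $\theta^\dagger$ is the true value. Their counterparts in the $b$-th resampled or reweighted batch are $G_m^{(b)}$ and $H_m^{(b)}$. Given a learning rate $\gamma\in(0,1]$ and conditioning matrices $P_b$, the draws are
\begin{equation}\label{eq:update}
\theta_{b+1}=\theta_b-\gamma P_bG_m^{(b+1)}(\theta_b),\qquad b\ge0.
\end{equation}
Conditionally on the data, the batches are iid and batch $b+1$ is independent of $\theta_b$. The matrix $P_b$ may depend on batch $b+1$. As is implicit in \citet{F22}, $\Theta$ is convex and contains the draws, $\theta^\dagger$ is an interior point, and $G_n(\hth)=0$.

After a burn-in of $K\ge0$ iterations, the estimate and the adjusted draws are
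\[ \overline\theta=\frac1B\sum_{b=K+1}^{K+B}\theta_b,\qquad
\tilde\theta_b=\hth+\sqrt{\frac{m}{n\phi(\gamma)}}\,(\theta_b-\hth),\qquad
\phi(\gamma)=\frac{\gamma^2}{1-(1-\gamma)^2}. \]
For a function of interest $h:\Theta\to\mathbb{R}$, set to zero outside $\Theta$, let $c_{h,b}(\alpha)$ be the conditional $\alpha$-quantile of $h(\tilde\theta_b)-h(\hth)$.

\paragraph{Two conditioning matrices.} Resampled Newton-Raphson (\rnr) takes $P_b=[H_m^{(b+1)}(\theta_b)]^{-1}$. Resampled quasi-Newton (\rqn) stores $L$ unit vectors as the rows of a matrix $S_b$, and enforces $\lambda_{\min}(S_b'S_b)\ge\lo_S>0$. For each stored vector $w$, the matching row of $Y_b$ is $H_m^{(j+1)}(\theta_j)w$ for some $j\ge0$ with $b-L<j\le b$. When $b<L$ it may instead be the initial value $H_m^{(0)}(\theta_0)w$. Then
\[ \hat H_b=Y_b'S_b(S_b'S_b)^{-1},\qquad P_b=(\hat H_b'\hat H_b+\tau_bI)^{-1/2}, \]
where, for a cutoff $\lo>0$, $\tau_b=\lo^2$ if $\lambda_{\min}(\hat H_b'\hat H_b)\le\lo^2$ and $\tau_b=0$ otherwise.

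\paragraph{Notation.} The Euclidean and operator norms are written $|\cdot|$. Expectation given the data is $\E$, and $\|X\|_p=(\E|X|^p)^{1/p}$. The symbol $\overset{d^\star}{\to}$ means weak convergence of the conditional law, in probability. Set
\[ x_b=\theta_b-\hth,\qquad H=H_n(\hth),\qquad g_b=G_m^{(b)}(\hth),\qquad V_n=\var(\sqrt m\,H^{-1}g_1), \]
so that $V_n$ is the sandwich matrix. The letter $C$ stands for constants that depend only on $\gamma$ and the constants in the assumptions, and never on $n,m,b,K$ or $B$.

\section{Proof Strategy and Intuition}\label{sec:intuition}

\subsection{One step is enough}

\paragraph{The sample mean.} Take $Q_n(\theta)=\frac1{2n}\sum_i(z_i-\theta)^2$ and $P_b=1$. Then (\ref{eq:update}) is exactly
\[ x_{b+1}=x_b-\gamma(x_b+g_{b+1}). \]
For estimation, read this as $x_b=(x_b-x_{b+1})/\gamma-g_{b+1}$. The sum of the $x_b$ consists of two boundary terms and a sum of iid variables, so no autocovariance has to be computed.

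For inference, multiply by $\sqrt{m/\phi(\gamma)}$. The rescaled draw then has coefficient $a=1-\gamma$, and the noise $-\sqrt m\,g_{b+1}$ has coefficient $s=\gamma/\sqrt{\phi(\gamma)}$. The definition of $\phi(\gamma)$ says precisely that $a^2+s^2=1$, which is the condition for the step to preserve the Gaussian law.

For a general objective the step has a remainder of order $1/m$. This is the size of the bias term in the estimation theorem, and it is negligible on the scale $m^{-1/2}$ used for inference.

\subsection{Comparison with other proofs}

To the best of my knowledge, the only earlier proofs of these results are the coupling arguments of \citet{FN20} and \citet{F22}. The algorithms and theorems are theirs. The linearization in Lemma \ref{lem:step} below is also the starting point of their coupling. Table \ref{tab:compare} lists the work that follows it there, and what takes its place here.

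\begin{table}[ht]\caption{What follows the linearization}\label{tab:compare}
\centering\small
\begin{tabular}{l|p{6.6cm}|p{4.3cm}}\hline\hline
 & \citet{F22} & This paper\\\hline
Coupling & Auxiliary process, and a recursion for its distance to the draws & None\\
Average & Double sum of matrix powers & Telescoping sum\\
Limit law & Product of $b$ characteristic functions, each with a rate of convergence & $D(t)\le D(at)$\\
Variance & Three successive variance comparisons & Limit law and moment bound\\\hline\hline
\end{tabular}
\end{table}

The tools are familiar from other settings. Lemma \ref{lem:stable} adapts the descent inequality for inexact gradients of \citet[Lemma 2.1]{FS12}; see \citet{BBN19} for subsampled Newton methods. Telescoping is standard in the literature on averaging that follows \citet{PJ92}, and \citet[Lemma 3.1]{AH26} give a version with conditioning matrices. \citet{CMM21} combine tightness with a one-step equation for the characteristic function as the learning rate tends to zero. Their limit is a differential equation, for which uniqueness is a separate question. With $\gamma$ fixed and $m\to\infty$, uniqueness comes from rescaling the argument. Identifying a limit law as a fixed point is also the idea of the contraction method \citep{RR01}. Uniform integrability is the usual route to bootstrap moments \citep{K11}, as \citet{F22} points out. \citet{LS20} prove related limit theorems for batches that grow along the run.

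\paragraph{A correction.} Lemma 1 of \citet{F22} asserts that, for small $\gamma$, the noiseless update contracts $|\theta-\hth|$. This can fail when $P_b$ and the Hessian do not commute. Take $Q_n(\theta)=\theta'H\theta/2$ with
\[ H=\begin{pmatrix}1&0\\0&10\end{pmatrix},\qquad P_0=\begin{pmatrix}10&-3\\-3&1\end{pmatrix},\qquad\theta_0=\begin{pmatrix}1\\1\end{pmatrix}. \]
Both matrices are positive definite, but $|\theta_1|^2=2+26\gamma+449\gamma^2>|\theta_0|^2$ for every $\gamma>0$. The proof below measures progress by the objective, and shows that the theorems are unaffected.

\section{Statistical Properties of the Draws}\label{sec:results}

Two finite sample bounds come first. They are followed by the large sample results for a general $P_b$, and then by the application to \rnr\ and \rqn.

\subsection{Stability and Linearization}

\begin{assumption}\label{A1} For all $\theta\in\Theta$:
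\begin{itemize}\setlength\itemsep{0em}
\item[i.] the eigenvalues of $H_n(\theta)$ lie in $[\lo_H,\hi_H]\subset(0,\infty)$,
\item[ii.] $|H_n(\theta)-H|\le C_1|\theta-\hth|$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A2} Let $\eta_b=\sup_\Theta|G_m^{(b)}-G_n|$ and $\Delta_b=\sup_\Theta|H_m^{(b)}-H_n|$. For some $p\ge2$ and all $b$:
\begin{itemize}\setlength\itemsep{0em}
\item[i.] $\E G_m^{(b)}(\theta)=G_n(\theta)$ and $\|\eta_b\|_p\le C_2m^{-1/2}$,
\item[ii.] $\|\Delta_b\|_p\le C_3m^{-1/2}$,
\item[iii.] $P_b$ is symmetric with eigenvalues in $[\lo_P,\hi_P]\subset(0,\infty)$.
\end{itemize}
\end{assumption}

These conditions are among Assumptions 1 and 2 of \citet{F22}. The learning rate is required to satisfy
\begin{equation}\label{eq:gamma}
\gamma\,\hi_P\hi_H<2.
\end{equation}
The original requirement, written there as $A(\gamma)<1$, is $\gamma(\hi_P\hi_H)^2<2\lo_P\lo_H$. It implies (\ref{eq:gamma}). Write $d_0=\|x_0\|_p$ for the initial distance.

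\begin{lemma}[Stability]\label{lem:stable}
Under Assumptions \ref{A1}-\ref{A2} and (\ref{eq:gamma}), there is a constant $\rho_0\in(0,1)$ such that $\|x_b\|_p\le C(\rho_0^bd_0+m^{-1/2})$ for all $b\ge0$.
\end{lemma}

To linearize the update, $P_b$ has to settle down as well.

\begin{assumption}\label{A3} There are $\rho\in[0,1)$ and a symmetric positive definite matrix $\Pb$, which may depend on the data and on $m$, such that:
\begin{itemize}\setlength\itemsep{0em}
\item[i.] $|\Pb^{-1}|\le C_4$,
\item[ii.] $\|I-P_b\Pb^{-1}\|_p\le C_5\delta_b$ for all $b$, where $\delta_b=\rho^bd_0+m^{-1/2}$.
\end{itemize}
\end{assumption}

In place of i., \citet{F22} assumes that $1-\lambda_{\max}(I-\gamma\Pb H)$ is positive and lets the constants depend on this gap. The gap equals $\gamma\lambda_{\min}(\Pb H)\le\gamma\hi_H\lambda_{\min}(\Pb)$, so i. follows. Increasing $\rho$ preserves ii., so from now on $\rho\ge\rho_0$. Lemma \ref{lem:stable} then reads $\|x_b\|_p\le C\delta_b$.

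\begin{lemma}[One Step]\label{lem:step}
Under Assumptions \ref{A1}-\ref{A3} and (\ref{eq:gamma}), for all $b\ge0$:
\begin{equation}\label{eq:step}
x_{b+1}=x_b-\gamma\Pb\,(Hx_b+g_{b+1}+r_b),\qquad \E|r_b|\le C\delta_b^2.
\end{equation}
\end{lemma}

\subsection{Estimation and Inference in Large Samples}

Summing (\ref{eq:step}) over $b$ gives Theorem 1 of \citet{F22}.

\begin{theorem}[Estimation]\label{th:est}
Suppose Assumptions \ref{A1}-\ref{A3} hold with $p=2$ and $\gamma$ satisfies (\ref{eq:gamma}). For any burn-in $K\ge0$:
\begin{itemize}\setlength\itemsep{0em}
\item[i.] $\displaystyle\E|\overline\theta-\hth|\le C\Big(\frac1m+\frac{d_0+d_0^2}{B}+\frac1{\sqrt{mB}}\Big)$,
\item[ii.] if $d_0=O_p(1)$ and $\sqrt n/\min(m,B)\to0$, then $\sqrt n(\overline\theta-\theta^\dagger)=\sqrt n(\hth-\theta^\dagger)+o_{p^\star}(1)$.
\end{itemize}
\end{theorem}

For inference, take $\Pb=H^{-1}$ and define
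\[ u_b=\sqrt{m/\phi(\gamma)}\;x_b,\qquad \xi_b=-\sqrt m\,H^{-1}g_b,\qquad a=1-\gamma,\qquad s=\sqrt{1-a^2}. \]
Since $s=\gamma/\sqrt{\phi(\gamma)}$, equation (\ref{eq:step}) becomes
\begin{equation}\label{eq:scaled}
u_{b+1}=a\,u_b+s\,\xi_{b+1}-s\sqrt m\,H^{-1}r_b.
\end{equation}
The next result passes a central limit theorem from the resampled score to the draws. In it and below, $m$ and $b$ are sequences indexed by $n$.

\begin{proposition}[Gaussian Fixed Point]\label{prop:clt}
Suppose Assumptions \ref{A1}-\ref{A3} hold with $p=2$ and $\Pb=H^{-1}$, and $\gamma$ satisfies (\ref{eq:gamma}). Fix a sequence of samples along which $m,b\to\infty$, $\sqrt m\rho^bd_0\to0$, and the conditional law of $\xi_1$ converges to some $\N(0,V)$. Then the conditional law of $u_b$ converges to $\N(0,V)$.
\end{proposition}

\begin{assumption}\label{A4} $V_n$ is non-singular and $V_n^{-1/2}\xi_1\overset{d^\star}{\to}\N(0,I)$.
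\end{assumption}

\begin{assumption}\label{A5} As $n\to\infty$:
\begin{itemize}\setlength\itemsep{0em}
\item[i.] $V_n\overset{p}{\to}V$, non-singular, and $\sqrt n(\hth-\theta^\dagger)\overset{d}{\to}\N(0,V)$,
\item[ii.] $h$ has a Lipschitz gradient $\nabla h$ on $\Theta$, written as a row vector, and $\nabla h(\theta^\dagger)\ne0$.
\end{itemize}
\end{assumption}

Assumption 4 of \citet{F22} also prescribes a rate for the characteristic function, which is not needed here. The following is Theorem 2 of that paper.\footnote{Three conventions are taken from its proofs: the quantiles are centered at $h(\hth)$, the initial distance is bounded, and the variance remains non-singular in the limit.}

\begin{theorem}[Inference]\label{th:inf}
Suppose Assumptions \ref{A1}-\ref{A5} hold with $p=2$ and $\Pb=H^{-1}$, $\gamma$ satisfies (\ref{eq:gamma}), and $d_0=O_p(1)$. Let $n,m,b\to\infty$ with $\log(m)/b\to0$. For every $\alpha\in(0,1)$:
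\begin{itemize}
\item[i.] $\mathbb{P}\big[c_{h,b}(\alpha/2)\le h(\theta^\dagger)-h(\hth)\le c_{h,b}(1-\alpha/2)\big]\to1-\alpha$.
\end{itemize}
If the conditions hold with $p=4$, then also:
\begin{itemize}
\item[ii.] $\frac{m}{\phi(\gamma)}\var[h(\theta_b)]=\nabla h(\hth)V_n\nabla h(\hth)'+o_p(1)$.
\end{itemize}
The error in ii. is $o(1)$ along any sequence of samples for which $d_0$ and $\nabla h(\hth)$ are bounded and the weak convergence in Assumption \ref{A4} holds.
\end{theorem}

\subsection{Application to \rnr\ and \rqn}

Only Assumptions \ref{A2} iii. and \ref{A3} involve the conditioning matrix. Both algorithms satisfy them, which recovers Corollary 1 of \citet{F22}.

\begin{corollary}\label{cor}
Suppose Assumptions \ref{A1} and \ref{A2} i.-ii. hold, and the eigenvalues of every $H_m^{(b)}(\theta)$ lie in $[\lo_H,\hi_H]$. For \rqn, let $\lo<\lo_H$. Then \rnr\ and \rqn\ satisfy Assumption \ref{A2} iii. Under (\ref{eq:gamma}) they also satisfy Assumption \ref{A3}, with the same $p$ and $\Pb=H^{-1}$. Theorems \ref{th:est} and \ref{th:inf} therefore apply to both, under their remaining conditions.
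\end{corollary}

\section{Conclusion}

A moment bound and one linearized step are enough to justify estimation and inference by resampled optimization. The adjustment $\phi(\gamma)$ is the scaling under which that step preserves the Gaussian law with sandwich variance. Convexity away from $\hth$ is used only in Lemma \ref{lem:stable}, so an extension to non-convex objectives would need a replacement for that lemma alone.

\begin{thebibliography}{99}\setlength\itemsep{0em}
\bibitem[An and Huo(2026)]{AH26} An, S. and X. Huo (2026): ``When Does Dynamic Preconditioning Preserve the Polyak-Ruppert CLT? A Stabilization Threshold,'' arXiv:2604.23498.
\bibitem[Billingsley(1999)]{B99} Billingsley, P. (1999): \emph{Convergence of Probability Measures}, 2nd ed., Wiley.
\bibitem[Bollapragada et~al.(2019)]{BBN19} Bollapragada, R., R. Byrd, and J. Nocedal (2019): ``Exact and Inexact Subsampled Newton Methods for Optimization,'' \emph{IMA Journal of Numerical Analysis}, 39, 545--578.
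\bibitem[Chen et~al.(2021)]{CMM21} Chen, Z., S. Mou, and S. T. Maguluri (2021): ``Stationary Behavior of Constant Stepsize SGD Type Algorithms: An Asymptotic Characterization,'' arXiv:2111.06328.
\bibitem[Forneron(2022)]{F22} Forneron, J.-J. (2022): ``Estimation and Inference by Stochastic Optimization,'' arXiv:2205.03254.
\bibitem[Forneron and Ng(2020)]{FN20} Forneron, J.-J. and S. Ng (2020): ``Inference by Stochastic Optimization: A Free-Lunch Bootstrap,'' arXiv:2004.09627.
\bibitem[Friedlander and Schmidt(2012)]{FS12} Friedlander, M. P. and M. Schmidt (2012): ``Hybrid Deterministic-Stochastic Methods for Data Fitting,'' \emph{SIAM Journal on Scientific Computing}, 34, A1380--A1405.
\bibitem[Kato(2011)]{K11} Kato, K. (2011): ``A Note on Moment Convergence of Bootstrap M-Estimators,'' \emph{Statistics \& Decisions}, 28, 51--61.
\bibitem[Lei and Shanbhag(2020)]{LS20} Lei, J. and U. V. Shanbhag (2020): ``Variance-Reduced Accelerated First-order Methods: Central Limit Theorems and Confidence Statements,'' arXiv:2006.07769.
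\bibitem[Polyak and Juditsky(1992)]{PJ92} Polyak, B. T. and A. B. Juditsky (1992): ``Acceleration of Stochastic Approximation by Averaging,'' \emph{SIAM Journal on Control and Optimization}, 30, 838--855.
\bibitem[R\"osler and R\"uschendorf(2001)]{RR01} R\"osler, U. and L. R\"uschendorf (2001): ``The Contraction Method for Recursive Algorithms,'' \emph{Algorithmica}, 29, 3--33.
\bibitem[van der Vaart(1998)]{V98} van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}, Cambridge University Press.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Preliminary Results}\label{apx:prelim}

Besides L\'evy's continuity theorem, Slutsky's lemma and the delta method, two textbook facts are used. Let $X_n\to X$ in distribution on the real line.
\begin{itemize}\setlength\itemsep{0em}
\item[(F1)] If the distribution function of $X$ is continuous and strictly increasing, the $\alpha$-quantile of $X_n$ converges to that of $X$ for each $\alpha\in(0,1)$ \citep[Lemma 21.2]{V98}.
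\item[(F2)] If the $X_n$ are uniformly integrable, for instance bounded in $L_2$, then $\mathbb{E}X_n\to\mathbb{E}X$. The converse holds when $X_n$ and $X$ are non-negative and integrable \citep[Theorems 3.5-3.6]{B99}.
\end{itemize}

\section{Proofs for the Main Results}\label{apx:proofs}

\paragraph{Proof of Lemma \ref{lem:stable}:}
Let $F_b=Q_n(\theta_b)-Q_n(\hth)$. Taylor's formula and Assumption \ref{A1} i. give
\[ \lo_H|x_b|^2\le2F_b\le\hi_H|x_b|^2,\qquad
F_b\le G_n(\theta_b)'x_b-\frac{\lo_H}{2}|x_b|^2\le\frac{|G_n(\theta_b)|^2}{2\lo_H}. \]
Put $e_b=G_m^{(b+1)}(\theta_b)-G_n(\theta_b)$, $v=P_b^{1/2}G_n(\theta_b)$ and $w=P_b^{1/2}e_b$, so that $\theta_{b+1}-\theta_b=-\gamma P_b^{1/2}(v+w)$. Let $c=1-\gamma\hi_P\hi_H/2\in(0,1)$. Expand $Q_n$ around $\theta_b$ and use $|v'w|\le\frac c2|v|^2+\frac1{2c}|w|^2$:
\begin{align*}
(F_{b+1}-F_b)/\gamma&\le-v'(v+w)+(1-c)|v+w|^2\\
&=-c|v|^2+(1-2c)v'w+(1-c)|w|^2\le-\tfrac c2|v|^2+C|w|^2.
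\end{align*}
Since $|v|^2\ge2\lo_P\lo_HF_b$ and $|w|^2\le\hi_P|e_b|^2$,
\begin{equation}\label{eq:descent}
F_{b+1}\le\rho_0^2F_b+C|e_b|^2,\qquad\rho_0^2=1-c\gamma\lo_P\lo_H.
\end{equation}
Here $\rho_0\in(0,1)$ because $0<c\gamma\lo_P\lo_H\le2c(1-c)\le1/2$. As $|e_b|\le\eta_{b+1}$, taking $L_{p/2}$ norms and iterating gives $\|F_b\|_{p/2}\le C(\rho_0^{2b}d_0^2+1/m)$. Conclude with $|x_b|^2\le2F_b/\lo_H$.\qed

\paragraph{Proof of Lemma \ref{lem:step}:}
The identity in (\ref{eq:step}) is the update (\ref{eq:update}) with
\[ r_b=(\Pb^{-1}P_b-I)\,G_m^{(b+1)}(\theta_b)+\big[G_m^{(b+1)}(\theta_b)-G_m^{(b+1)}(\hth)-Hx_b\big]. \]
Transposition preserves the operator norm, so the mean value inequality gives
\[ |r_b|\le|I-P_b\Pb^{-1}|\,\big(\hi_H|x_b|+\eta_{b+1}\big)+\big(\Delta_{b+1}+C_1|x_b|\big)\,|x_b|. \]
By Lemma \ref{lem:stable} and Assumptions \ref{A2}-\ref{A3}, each of the four factors has $L_2$ norm at most $C\delta_b$. Apply the Cauchy-Schwarz inequality.\qed

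\paragraph{Proof of Theorem \ref{th:est}:}
Solve (\ref{eq:step}) for $Hx_b$ and average over $K<b\le K+B$:
\[ H(\overline\theta-\hth)=\frac{\Pb^{-1}(x_{K+1}-x_{K+B+1})}{\gamma B}-\frac1B\sum_bg_{b+1}-\frac1B\sum_br_b. \]
The first term has expected norm at most $C(d_0+m^{-1/2})/B$, by Lemma \ref{lem:stable}. For the second the bound is $C_2/\sqrt{mB}$, since the $g_b$ are iid and centered with $|g_b|\le\eta_b$. For the third it is $C(d_0^2/B+1/m)$, by Lemma \ref{lem:step}. Together with $|H^{-1}|\le1/\lo_H$ this proves i. Part ii. follows by Markov's inequality.\qed

\paragraph{Proof of Proposition \ref{prop:clt}:}
Let $f_j(t)=\E\exp(\mathbf{i}t'u_j)$ and $\psi(t)=\exp(-t'Vt/2)$, and define
\[ D(t)=\sup_{k\ge0}\;\limsup_{n\to\infty}\,|f_{b-k}(t)-\psi(t)|. \]
For each fixed $k$ we have $\sqrt m\,\delta_{b-k}\to1$, so Lemma \ref{lem:step} gives $\sqrt m\,\E|r_{b-k-1}|\to0$. As $\xi_{b-k}$ is independent of $u_{b-k-1}$ and has the law of $\xi_1$, equation (\ref{eq:scaled}) yields
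\[ f_{b-k}(t)=f_{b-k-1}(at)\,\psi(st)+o(1). \]
Also $\psi(t)=\psi(at)\psi(st)$, because $a^2+s^2=1$. Subtracting and using $|\psi|\le1$ gives
\[ D(t)\le D(at). \]
By Lemma \ref{lem:stable}, $\limsup_n\E|u_{b-k}|\le C$ with $C$ free of $k$. Since $|f_j(t)-1|\le|t|\,\E|u_j|$, it follows that $D(t)\le C|t|+1-\psi(t)$, which vanishes as $t\to0$. Therefore $D(t)\le D(a^\ell t)\to0$ as $\ell\to\infty$. So $D=0$, and L\'evy's continuity theorem applies.\qed

\paragraph{Proof of Theorem \ref{th:inf}:}
The conditions on $b$ and $d_0$ give $\sqrt m\rho^bd_0\overset{p}{\to}0$. Any subsequence therefore has a further one along which, almost surely, $\sqrt m\rho^bd_0\to0$, $\hth\to\theta^\dagger$, $V_n\to V$, and the conditional law of $\xi_1$ converges to $\N(0,V)$. Fix such a sequence of samples. Limits proved along all such sequences hold in probability.

By Proposition \ref{prop:clt}, $u_b\to\N(0,V)$ in law. Put $T(\varepsilon)=[h(\hth+\varepsilon u_b)-h(\hth)]/\varepsilon$. Since $\nabla h$ is Lipschitz,
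\begin{equation}\label{eq:delta}
|T(\varepsilon)-\nabla h(\hth)u_b|\le C\varepsilon|u_b|^2\qquad\text{whenever }\hth+\varepsilon u_b\in\Theta.
\end{equation}
If $\varepsilon\to0$ with $n$, this event has probability tending to one because $\theta^\dagger$ is interior. Hence $T(\varepsilon)\to\N(0,\sigma^2)$ in law, where $\sigma^2=\nabla h(\theta^\dagger)V\nabla h(\theta^\dagger)'>0$.

\medskip\noindent\textbf{i.} Take $\varepsilon=n^{-1/2}$, so that $\hth+\varepsilon u_b=\tilde\theta_b$. By (F1), $\sqrt n\,c_{h,b}(\alpha)$ converges to the $\alpha$-quantile of $\N(0,\sigma^2)$. This holds in probability for the original sequence. The delta method gives $\sqrt n[h(\theta^\dagger)-h(\hth)]\overset{d}{\to}\N(0,\sigma^2)$, and Slutsky's lemma gives the coverage.

\medskip\noindent\textbf{ii.} Take $\varepsilon=\sqrt{\phi(\gamma)/m}$, so that $\hth+\varepsilon u_b=\theta_b\in\Theta$. Lemma \ref{lem:stable} with $p=4$ shows that $\|u_b\|_4$ is bounded. Thus $\var(u_b)\to V$ by (F2), and the right-hand side of (\ref{eq:delta}) tends to zero in $L_2$. Consequently
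\[ \frac{m}{\phi(\gamma)}\var[h(\theta_b)]=\var[T(\varepsilon)]=\var[\nabla h(\hth)u_b]+o(1)=\nabla h(\hth)V_n\nabla h(\hth)'+o(1). \]
For the last assertion of the theorem, note that $|V_n|\le C_2^2/\lo_H^2$. Along the given sequence of samples, every subsequence has a further one on which $V_n$ converges. Proposition \ref{prop:clt} and the argument for ii. apply there, as they do not require the limit to be non-singular.\qed

\paragraph{Proof of Corollary \ref{cor} for \rnr:}
The eigenvalues of $P_b$ lie in $[1/\hi_H,1/\lo_H]$, so Lemma \ref{lem:stable} applies. With $\rho=\rho_0$ it gives
\begin{equation}\label{eq:hess}
\|H_m^{(j+1)}(\theta_j)-H\|_p\le\|\Delta_{j+1}\|_p+C_1\|x_j\|_p\le C\delta_j.
\end{equation}
Assumption \ref{A3} follows from $|H|\le\hi_H$ and $I-P_bH=P_b(P_b^{-1}-H)$.\qed

\paragraph{Proof of Corollary \ref{cor} for \rqn:}
Here $C$ may also depend on $L$, $\lo_S$ and $\lo$. Since $|S_b(S_b'S_b)^{-1}|\le\lo_S^{-1/2}$, we have $|\hat H_b|^2\le L\hi_H^2/\lo_S$. The eigenvalues of $M=P_b^{-1}$ thus lie between $\lo$ and $(L\hi_H^2/\lo_S+\lo^2)^{1/2}$. This is Assumption \ref{A2} iii., so (\ref{eq:hess}) holds again, as does $\|H_m^{(0)}(\theta_0)-H\|_p\le C\delta_0$. Now
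\[ \hat H_b-H=(Y_b'-HS_b')\,S_b(S_b'S_b)^{-1}, \]
and $\delta_j\le\rho^{-L}\delta_b$ for the dates $j$ that enter $Y_b$. Hence $\|\hat H_b-H\|_p\le C\delta_b$.

As for \rnr, it now suffices to show that $|M-H|\le C|\hat H_b-H|$. If $\tau_b\ne0$, then $|\hat H_b-H|\ge\lo_H-\lo$, and the claim holds because $M$ and $H$ are bounded. If $\tau_b=0$, use the standard argument for perturbations of a matrix square root. Let $w$ be a unit eigenvector of $M-H$ whose eigenvalue $\mu$ has $|\mu|=|M-H|$. From $M^2-H^2=M(M-H)+(M-H)H$ we get $w'(M^2-H^2)w=\mu\,w'(M+H)w$. Therefore $\lo_H|M-H|\le|\hat H_b'\hat H_b-H^2|\le C|\hat H_b-H|$.\qed

\section{Standard Errors Under Two Moments}\label{apx:extra}

This appendix is not needed for the results above. The original proof of Theorem \ref{th:inf} ii. uses compactness of $\Theta$ to bound $\nabla h$. With such a bound, fourth moments are unnecessary.

\begin{proposition}\label{prop:two}
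If $\nabla h$ is bounded on $\Theta$, then Theorem \ref{th:inf} ii. holds with $p=2$.
\end{proposition}

\paragraph{Proof of Proposition \ref{prop:two}:}
Fix a sequence of samples as in the proof of Theorem \ref{th:inf}, along which also $b\rho^{2b}d_0^2\to0$. Take $\varepsilon=\sqrt{\phi(\gamma)/m}$. We know that $T(\varepsilon)\to\N(0,\sigma^2)$ in law, and now $|T(\varepsilon)|\le C|u_b|$. By (F2) it suffices to show that $|u_b|^2$ is uniformly integrable.

The mean value inequality gives $|e_j|\le|g_{j+1}|+\Delta_{j+1}|x_j|$. Iterating (\ref{eq:descent}),
\[ |u_b|^2\le C\Big[m\rho^{2b}|x_0|^2+\sum_{j<b}\rho^{2(b-1-j)}m\Delta_{j+1}^2|x_j|^2\Big]+C\sum_{j<b}\rho^{2(b-1-j)}|\xi_{j+1}|^2. \]
Since $\Delta_{j+1}$ is independent of $x_j$, the bracket has mean at most $C[(m+b)\rho^{2b}d_0^2+1/m]\to0$. Next, $\E|\xi_1|^2=\mathrm{trace}(V_n)\to\mathrm{trace}(V)$, so $|\xi_1|^2$ is uniformly integrable by the converse in (F2). The last sum combines copies of $|\xi_1|^2$ with non-negative weights of bounded total, so it is uniformly integrable too.\qed

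\end{document}
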